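# Boundary Control of the Multidimensional Wave Equation via Linear Quadratic Regulation along Billiard Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite horizon Linear Quadratic Regulator for the undamped wave equation on a smooth compact connected manifold with boundary, of dimension at least two. The activation is Dirichlet or Neumann, and the state weight is the natural energy for each. At high frequency the Riccati equation decouples along the regular billiard rays, which have full measure, and on each ray its solution is a continued fraction. When every state has finite cost, this gives the optimal cost of waves carried by such rays to leading order. Without any geometric control condition, we prove that the closed loop eigenvalues obey Weyl's law and that their mean damping rate converges to an explicit billiard average. This limit is always strictly larger for Neumann activation than for Dirichlet activation with the same actuator profile.

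## 1. Introduction

The Riccati theory of hyperbolic boundary control in several space dimensions goes back to Lasiecka and Triggiani [14] and to Flandoli, Lasiecka and Triggiani [4]. It provides an optimal cost operator but no formula for it. Explicit solutions exist in one space dimension [8], [11]. For general domains the results we know are bounds on the cost and on the decay, as in [4] and, for bounded control operators, [9].

Krener [12] sought explicit formulas for the string by completing the square and decoupling the spatial frequencies. He asked how fast the undamped modes can be damped. From an example he concluded that Dirichlet activation is the better one, and he suspected that this holds in general. The frequencies do not in fact decouple. The quadratic term of his Riccati PDE is a function of $x_1$ times a function of $x_2$, so it has off-diagonal coefficients as soon as two frequencies are weighted.

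In this paper we show that, at high frequency and with the energy as state weight, the objects that decouple are the billiard rays. Theorem 1 solves the Riccati equation along every ray whose reflections are transversal and do not accumulate. Theorem 2 finds the number of closed loop eigenvalues and their mean damping rate. It also shows that almost all of them have this rate asymptotically if the billiard is ergodic. It allows the actuator to occupy an arbitrarily small open part of the boundary. Theorem 3 gives the same results for Neumann activation, where the control operator is not admissible in the energy space. Theorem 4 compares the two activations.

The comparison depends on a normalization. Krener uses the same weight, decaying with frequency, for both activations. The Dirichlet input is then stronger by one derivative, which is the factor $n\pi$ in his input matrix. We measure each activation in its own energy space, which removes this factor. What remains is the effect of the angle of incidence, and it favors Neumann activation in every geometry.

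Several ingredients come from earlier work. The inverse of the Riccati operator is used in [4]. The weights $\cos\theta$ and $1/\cos\theta$ are familiar from boundary values of eigenfunctions [6], [10]. Dehman and Lebeau [3] gave a microlocal description of the finite time minimum norm interior control. Theorem 2 is modeled on Sjöstrand's theorem [17] for a prescribed interior damping on a closed manifold, and its counting and completeness statements follow the theory of Keldysh, Markus and Matsaev [15]. Galkowski [5] bounds the eigenvalues for a prescribed boundary damping in strictly convex domains. In our problem the damping is nonlocal and is itself the unknown.

## 2. Dirichlet Boundary Control of the Multidimensional Wave Equation via LQR

Let $\Omega$ be a smooth compact connected Riemannian manifold of dimension $d\ge2$ with nonempty smooth boundary $\Gamma$ and outward normal $\nu$. A smooth bounded domain in $\mathbb R^d$ is an example. Let $\beta\in C^\infty(\Gamma)$ be real and not identically zero. The model and the criterion are

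$$w_{tt}=\Delta w,\qquad w|_\Gamma=\beta u,\qquad \int_0^\infty \|w\|_{L^2}^2+\|w_t\|_{H^{-1}}^2+\|u\|_{L^2(\Gamma)}^2\,dt .$$

Positive scalar weights on the state and the control can be absorbed into $\beta$.

Put $z=(\Delta^{-1}w_t,w)\in H=H_0^1\times L^2$, where $\|v\|^2=\|\nabla v_1\|^2+\|v_2\|^2$. The criterion becomes $\int\|z\|^2+\|u\|^2\,dt$, and the model becomes

$$z'=Az+C^*u,\qquad A=\begin{bmatrix}0&1\\ \Delta&0\end{bmatrix},\qquad Cv=\beta\,\partial_\nu v_1 .$$

The operator $A$ is skew-adjoint. Let $U(t)=e^{tA}$ and $J=(1-A^2)^{1/2}$. Choose an orthonormal basis with $Ae_n=-i\omega_ne_n$. By Weyl's law, $N(R)=\#\{n:|\omega_n|\le R\}$ is asymptotic to a positive multiple of $R^d$.

With $K$ denoting various constants, we have

$$\|Cv\|\le K\|J^{3/5}v\|,\qquad \sum_{|\omega_n|\le R}\|Ce_n\|^2\le KR^d\quad(R\ge1).\tag{1}$$

The first bound is the trace theorem. For the second, elliptic regularity and Sobolev interpolation give $\sup_\Gamma|Cv|\le KR^{d/2}\|v\|$ on the span of these $e_n$. Hence $\sum|Ce_n(x)|^2\le KR^d$ at each $x\in\Gamma$.

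By unique continuation, $C$ annihilates no eigenvector of $A$. Apart from Lemma 2, the proofs in this section use no other properties of $C$.

### Completing the square

A test function is a compactly supported $C^1$ map $\psi:[0,\infty)\to D(A)$. Write

$$D\psi=\psi'-A\psi,\qquad E(\psi)=\int_0^\infty\|D\psi\|^2+\|C\psi\|^2\,dt .$$

A square integrable pair $(z,u)$ solves the model with $z(0)=z_0$ when, for all test functions,

$$\int_0^\infty\langle z,D\psi\rangle+\langle u,C\psi\rangle\,dt=-\langle z_0,\psi(0)\rangle .\tag{2}$$

Its cost then equals

$$\int_0^\infty\|z+D\psi\|^2+\|u+C\psi\|^2\,dt+2\operatorname{Re}\langle z_0,\psi(0)\rangle-E(\psi).\tag{3}$$

Let $W$ be the completion of the test functions for the squared norm $\|\psi(0)\|^2+E(\psi)$. Its elements are continuous $H$-valued functions $\varphi$. The function $C\varphi\in L^2$ is determined by $\varphi$, because $C\int f\varphi\,dt=\int fC\varphi\,dt$ for $f\in C_c^\infty(0,\infty)$.

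Define a self-adjoint operator $Y\ge0$ by

$$\|Y^{1/2}v\|^2=\min\{E(\varphi):\varphi\in W,\ \varphi(0)=v\}.$$

This form is closed, since adding $\|v\|^2$ gives the squared quotient norm of $W$. It has $D(A)$ as a core. Denote the minimizer by $\varphi(t)=S(t)v$. It satisfies

$$E(\varphi,\psi)=\langle Y^{1/2}v,Y^{1/2}\psi(0)\rangle\qquad(\psi\in W).\tag{4}$$

**Lemma 1.**

(a) *$Y$ is injective, and the optimal cost operator is $P=Y^{-1}$, which may be unbounded.*

(b) *$Y\le KJ^{3/5}$ and $\|Ye_n\|\le\|Ce_n\|$.*

(c) *$S(t)$ extends to a contraction semigroup on $H$. Its generator is $\mathcal A=A-Y$, with domain $\{v\in D(J^{1/2}):(A-Y)v\in H\}$. For $z_0=Yv$ the optimal state is $YS(t)v$ and the optimal control is $-CS(t)v$.*

*Proof.* By Hardy's inequality, each $\psi\in W$ with $\psi(0)=0$ is a limit of test functions that vanish near $0$. So $\varphi\in W$ is a minimizer exactly when it is $E$-orthogonal to those test functions. It follows that left translates of minimizers are minimizers. The same approximation shows that a test function can be continued from any time by an element of $W$ with the matching initial value.

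(a) By (3), the optimal cost is at least $\sup_\psi\,[2\operatorname{Re}\langle z_0,\psi(0)\rangle-E(\psi)]$. If this supremum is finite, the Riesz theorem gives a solution of (2) with exactly that cost. The supremum is the quadratic form of $Y^{-1}$, once $Y$ is known to be injective.

If $Yv=0$, then $S(t)v=U(t)v$ and $CU(t)v=0$ for $t>0$. Mollifying in time and taking means against $e^{i\omega t}$ shows that $C$ annihilates each spectral component of $v$. Thus $v=0$.

(b) The first bound follows from (1) and the competitor $U(t)\exp(-tJ^{3/5})v$. For the second, take $w\in D(A)$, follow $e^{-i\omega_nt}(e_n+tw)$ until time $\tau$, and continue optimally. This gives

$$\|Y^{1/2}e_n\|^2\le\tau(\|w\|^2+\|Ce_n\|^2)+\|Y^{1/2}(e_n+\tau w)\|^2+O(\tau^2).$$

Hence $-2\operatorname{Re}\langle Y^{1/2}e_n,Y^{1/2}w\rangle-\|w\|^2\le\|Ce_n\|^2$. Take the supremum over $w$.

(c) Let $\varphi$ be a minimizer, and let $f(0)=0$ and $f'\in C_c^\infty(0,\infty)$. By (4) for the translates of $\varphi$, the equation $E(\varphi,f\psi)=0$ reads

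$$\int_0^\infty f'(t)\left(\langle D\varphi,\psi\rangle+\langle Y^{1/2}\varphi,Y^{1/2}\psi\rangle\right)dt=0 .$$

So $D\varphi=-Y\varphi$ almost everywhere, and $\frac d{dt}\|\varphi\|^2=-2\|Y^{1/2}\varphi\|^2$. Thus $S(t)$ extends to a contraction semigroup.

Its resolvent $r=\int_0^\infty e^{-kt}S(t)v\,dt$ lies in $D(Y^{1/2})$ and solves $(k-A+Y)r=v$ weakly. By (b), $r\in D(J^{7/10})$. The generator is therefore a restriction of $\mathcal A$.

For small real $h\ne0$ put $B=(1-hA)^{-1/2}$ and $Z=hBYB$. By (b),

$$\|Y^{1/2}B\|\le K|h|^{-3/10},\qquad\|Z\|\le K|h|^{2/5},\qquad(1-h\mathcal A)^{-1}=B(1+Z)^{-1}B.\tag{5}$$

In particular $1-h\mathcal A$ is injective, so the generator equals $\mathcal A$. Finally, if $z_0=Yv$, then $(-D\varphi,-C\varphi)$ solves (2) by (4), and it makes the squares in (3) vanish for $\psi=\varphi$. ∎

Thus $Y$ intertwines $S(t)$ with the optimal closed loop dynamics. By (5), $\mathcal A$ has compact resolvent. Its eigenvalues $s_j$, repeated by algebraic multiplicity, are the *closed loop eigenvalues*. The *damping rates* $\alpha_j=-\operatorname{Re}s_j$ are positive because $Y$ is injective.

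### Decoupling the rays

Let $\Sigma$ be the unit cosphere bundle over the interior of $\Omega$. Let $L$ be its Liouville probability measure and $\Phi_t$ the billiard flow. Let $\Sigma_T$ be the open set of $\gamma\in\Sigma$ whose ray meets $\Gamma$ only transversally, and only finitely often, during $[0,T]$. Call $\gamma$ *regular* if it belongs to every $\Sigma_T$. Almost every $\gamma$ is regular [16], [18].

For a regular ray, let $t_1<t_2<\cdots$ be the times of its reflections at points $x_j$ with $\beta(x_j)\neq0$. Let $\theta_j$ be the angles with the normal. Put

$$g_j=2\beta(x_j)^2\cos\theta_j,\tag{6}$$

$$m_\gamma=\sum_jg_j\delta_{t_j},\qquad E_\gamma(f)=\int_0^\infty|f'|^2\,dt+\int|f|^2\,dm_\gamma .$$

The equation $y''=m_\gamma y$ has exactly one bounded solution $y_\gamma$ on $[0,\infty)$ with $y_\gamma(0)=1$. It is obtained as a limit of the convex solutions that vanish at a large time. It is unique because a nonzero solution vanishing at $0$ grows at least linearly. It is positive, convex and nonincreasing.

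Set $Y_\gamma=-y_\gamma'(0)$. Integration by parts gives $E_\gamma(y_\gamma)=Y_\gamma$, and $E_\gamma(y_\gamma,f)=Y_\gamma\overline{f(0)}$ for compactly supported $f$.

Between reflections $-y/y'$ decreases at unit rate, and at $t_j$ its reciprocal drops by $g_j$. This gives the Stieltjes continued fraction

$$p(\gamma):=\frac1{Y_\gamma}=t_1+\cfrac1{g_1+\cfrac1{(t_2-t_1)+\cfrac1{g_2+\cfrac1{(t_3-t_2)+\cdots}}}}\tag{7}$$

Its truncations impose $y=0$ or $y'=0$ at a late time, so they converge by the uniqueness above. The fraction terminates if there are finitely many $t_j$, and $p=\infty$ if there are none.

To connect rays with states, let $\Pi(\varepsilon)$ be the spectral projector of $ihA$ on $[1-\varepsilon,1+\varepsilon]$. A bounded sequence $v_h\in H$, with $h\downarrow0$, has *frequency $1/h$* if $v_h-\Pi(\varepsilon)v_h\to0$ for every $\varepsilon>0$. Negative frequencies are handled by complex conjugation.

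For $a\in C_c^\infty(\Sigma)$, let $\operatorname{Op}(a)$ be a pseudodifferential operator of order zero with principal symbol $a$ and kernel supported in the interior. It acts on both components of $H$, and $[A,\operatorname{Op}(a)]$ is bounded. Along a subsequence, two sequences of frequency $1/h$ have a joint defect measure, defined by

$$\langle\operatorname{Op}(a)v_h,\chi_h\rangle\to\int a\,d\mu[v,\chi].$$

We say that $v_h$ *has measure $\mu$* if $\mu[v,v]=\mu$ and $\|v_h\|^2\to\mu(\Sigma)$, so that no energy concentrates on $\Gamma$. For example, a normalized Gaussian wave packet at $\gamma$ has measure $\delta_\gamma$.

**Theorem 1.** *Let $v_h$ have frequency $1/h$ and a measure $\mu$ carried by regular rays.*

(i) *For bounded continuous $f$, $\ \langle f(Y)v_h,v_h\rangle\to\int f(Y_\gamma)\,d\mu$.*

(ii) *For $t\ge0$ and $b\in C_c^\infty(\Sigma)$,*
$$\|S(t)v_h-U(t)\operatorname{Op}(b)v_h\|^2\to\int|y_\gamma(t)-b(\gamma)|^2\,d\mu .$$

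(iii) *Suppose every initial state has finite cost. Then the optimal cost of $v_h$ tends to $\int p\,d\mu$. The optimal state $z_h$ starting from $v_h$ satisfies*
$$\|z_h(t)\|^2\to\int\prod_{t_j<t}(1+g_jp_j)^{-2}\,d\mu\quad\text{in }L^1(0,\infty),$$
*where $p_j$ is the value of $p$ just after time $t_j$.*

In other words, the optimal feedback divides the amplitude by $1+g_jp_j$ at the $j$th reflection. The hypothesis of (iii) holds under exact controllability, and hence under the geometric conditions of [1].

We use Egorov's theorem with transversal reflections, which holds for both boundary conditions [2], [16], [18]. It says the following. If the rays from $\operatorname{supp}a$ have finitely many reflections up to time $t$, all transversal, and are in the interior at time $t$, then

$$U(t)\operatorname{Op}(a)v_h-\operatorname{Op}(a\circ\Phi_{-t})U(t)v_h\to0\tag{8}$$

for every sequence of frequency $1/h$.

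Let $\varphi_h$ be any bounded sequence in $W$, and put $q_h(t)=U(-t)\varphi_h(t)$. Then $q_h(0)$ is bounded in $H$ and $q_h'$ is bounded in $L^2(0,\infty;H)$. Also $\|\operatorname{Op}(a)v_h\|\to\|a\|_{L^2(\mu)}$. The Riesz theorem therefore gives, along a subsequence, a *profile* $F(t,\gamma)$ with

$$\langle q_h(t),\operatorname{Op}(a)v_h\rangle\to\int F(t,\gamma)\,\overline{a(\gamma)}\,d\mu,\qquad F(0)\in L^2(\mu),\quad F'\in L^2(dt\,d\mu).$$

The next lemma computes $E$ against a ray-like test function. It assumes no localization of $\varphi_h$.

**Lemma 2.** *Let $a\in C_c^\infty(\Sigma_T)$ and let $f\in C_c^\infty([0,T))$ be real. There are test functions $\psi_h$, bounded in $W$, with*

$$\psi_h(0)=f(0)\operatorname{Op}(a)v_h+o(1),\qquad D\psi_h=f'U(t)\operatorname{Op}(a)v_h+o(1)\ \text{ in }L^2,$$

*such that every bounded sequence $\varphi_h\in W$ with profile $F$ satisfies*

$$E(\varphi_h,\psi_h)\to\int E_\gamma(F(\cdot,\gamma),f)\,\overline{a(\gamma)}\,d\mu .$$

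*Proof.* Choose $\varepsilon=\varepsilon_h\ge h^{1/5}$ tending to zero so slowly that $\chi=\Pi(\varepsilon^2)\operatorname{Op}(a)v_h$ differs from $\operatorname{Op}(a)v_h$ by $o(1)$. Put $\Pi=\Pi(\varepsilon)$ and $\psi_h=fU(t)\chi$. The terms containing $D$ converge by the definition of $F$. It remains to find the limit of $\int\langle C\varphi_h,C\psi_h\rangle\,dt$.

*Step 1: free waves.* Let $X$ be a smooth vector field that is normal along $\Gamma$, and let $k\in C_c^\infty(\mathbb R)$. For a smooth function $w$ with $w_{tt}-\Delta w=r$, Rellich's identity is

$$\begin{aligned}&\int k\int_\Gamma(X\cdot\nu)\left(|w_t|^2+|\partial_\nu w|^2-|\nabla_\Gamma w|^2\right)\\&\quad=\int\!\!\int_\Omega 2k\operatorname{Re}(\nabla_{\nabla w}X\cdot\nabla\bar w)+k\operatorname{div}X\,(|w_t|^2-|\nabla w|^2)-2\operatorname{Re}\left((k'w_t+kr)\,X\cdot\nabla\bar w\right).\end{aligned}\tag{9}$$

Take $w=(U(t)v)_1$ and $X\cdot\nu=\beta^2$. The left side is $\int k\|CU(t)v\|^2dt$. In particular,

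$$\int_0^1\|CU(t)\Pi v\|^2\,dt\le K\|v\|^2 .\tag{10}$$

Choose $\tau>0$ such that the rays from $\operatorname{supp}a$ stay in the interior for $|t|\le\tau$. We claim that for bounded $\zeta=\zeta_h\in\operatorname{Ran}\Pi$ and $k\in C_c^\infty(-\tau,T)$,

$$\int k\,\langle CU(t)\zeta,CU(t)\chi\rangle\,dt\to\int\left(\int k\,dm_\gamma\right)d\mu[\zeta,\chi].\tag{11}$$

For all but countably many $t$, the rays that are on $\Gamma$ at time $t$ form a null set for $|a|^2\mu$. For such $t$, approximating $a$ in $L^2(\mu)$ and using (8) shows that $U(t)\chi$ concentrates no energy on $\Gamma$. It also shows that the joint measure of $U(t)\zeta$ and $U(t)\chi$ is $\Phi_{t*}\mu[\zeta,\chi]$. By the Cauchy–Schwarz inequality, the limit of the polarized right side of (9) is then determined by this interior measure.

At frequency $1/h$, $\nabla w$ is asymptotic to $-\xi w_t$ at $(x,\xi)\in\Sigma$, and $w_t$ carries half of the measure. Thus a ray $x(t)$ contributes

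$$\int\left(k'X\cdot\dot x+k\,\nabla_{\dot x}X\cdot\dot x\right)dt=\int\nabla_t(kX)\cdot\dot x\,dt=\sum_jk(t_j)\,\beta(x_j)^2\,2\cos\theta_j .$$

The last equality holds because $\dot x$ is parallel between reflections and jumps by $-2\cos\theta\,\nu$ at each one. This proves (11).

Taking $\zeta=\chi$ shows that $C\psi_h\to0$ in $L^2(0,\tau/2)$. We may therefore assume that $f$ vanishes near $0$.

*Step 2: removing the other frequencies.* Choose $f_1\in C_c^\infty(0,T)$ equal to $1$ on $\operatorname{supp}f$. By (10), $C\psi_h$ is bounded in $L^2$. Outside the band $|h\omega+1|\le\varepsilon/2$, its Fourier transform in time is $O(h^\infty)$ in $L^2$.

The function $C(1-\Pi)f_1\varphi_h$ is $O(h^{-3/5})$ in $L^2$. Its Fourier transform is $C(i\omega-A)^{-1}(1-\Pi)$ applied to that of $D(f_1\varphi_h)$, which is bounded in $L^2$. Inside the band, (1) gives

$$\|C(i\omega-A)^{-1}(1-\Pi)\|\le Kh^{2/5}/\varepsilon\to0 .$$

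By Plancherel's theorem we may replace $\varphi_h$ by $\Pi\varphi_h=U(t)\Pi q_h(t)$.

*Step 3: freezing $q_h$.* Use a partition of unity to write $f=\sum_If_I$, where the intervals $I$ have length at most $\delta\le1$ and bounded overlap. Pick $t_I\in I$. By (10) and Minkowski's inequality,

$$\|CU(t)\Pi(q_h(t)-q_h(t_I))\|_{L^2(I)}\le K\delta^{1/2}\|q_h'\|_{L^2(I)} .$$

So replacing $q_h(t)$ by $q_h(t_I)$ on each $I$ changes the pairing by $O(\delta^{1/2})$, uniformly in $h$.

For every symbol $c$ we have $(ihA-1)\operatorname{Op}(c)\chi=O(\varepsilon^2)$, and hence $(1-\Pi)\operatorname{Op}(c)\chi\to0$. Consequently $\mu[\Pi q_h(t_I),\chi]=F(t_I)\bar a\mu$. Apply (11) to each $f_I$ and let $\delta\to0$. Since $m_\gamma([0,T])$ is bounded on $\operatorname{supp}a$, the limit is $\int(\int Ff\,dm_\gamma)\,\bar a\,d\mu$. ∎

*Proof of Theorem 1.* Fix $\kappa>0$ and let $\varphi_h(t)=S(t)(Y+\kappa)^{-1}v_h$. By (4),

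$$E(\varphi_h,\psi)+\kappa\langle\varphi_h(0),\psi(0)\rangle=\langle v_h,\psi(0)\rangle\qquad(\psi\in W).\tag{12}$$

Thus $\varphi_h$ is bounded in $W$. Insert the test functions of Lemma 2, with $f$ in a countable dense set. Any profile of $\varphi_h$ then satisfies, for $\mu$-almost every $\gamma$,

$$F''=m_\gamma F,\qquad-F'(0)+\kappa F(0)=1,\qquad F'\in L^2(0,\infty).$$

A nonzero solution with $F'(0)=\kappa F(0)$ has $|F'|\ge\kappa|F(0)|>0$ everywhere. So the only possible profile is $F=y_\gamma/(Y_\gamma+\kappa)$. At $t=0$ this gives

$$\langle(Y+\kappa)^{-1}v_h,v_h\rangle\to\int(Y_\gamma+\kappa)^{-1}d\mu .$$

The Stieltjes transforms and the total masses of the spectral measures converge, which proves (i).

Now let $G=\sum f_i(t)a_i(\gamma)$ be a finite sum of the products allowed in Lemma 2, and let $\psi_h$ be the corresponding sum of test functions. It has profile $G$. Expanding the square and using (12) and Lemma 2, we get

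$$E(\varphi_h-\psi_h)+\kappa\|\varphi_h(0)-\psi_h(0)\|^2\to\int E_\gamma(F-G)+\kappa|F(0)-G(0)|^2\,d\mu .\tag{13}$$

The right side can be made arbitrarily small. First cut $F$ off slowly at a large time $T$. Next restrict $\gamma$ to a compact subset of $\Sigma_T$ of almost full measure. Near that subset $E_\gamma$ is bounded by a constant times the squared $H^1(0,T)$ norm, and finite sums are dense for that norm.

It follows that $\kappa\varphi_h(t)$ is approximated by $U(t)\operatorname{Op}(b)v_h$, where $b$ is as close as we wish in $L^2(\mu)$ to $\kappa y_\gamma(t)/(Y_\gamma+\kappa)$. By (i), $\limsup_h\|\kappa\varphi_h(0)-v_h\|\to0$ as $\kappa\to\infty$. Since $S(t)$ is a contraction, (ii) follows.

Under the hypothesis of (iii), $P$ is bounded by the closed graph theorem. Then (i) shows that $p\le\|P\|$ almost everywhere for $\mu$, and that $\langle Pv_h,v_h\rangle\to\int p\,d\mu$. Now (12) and (13) also hold with $\kappa=0$ and $F=py_\gamma$. The optimal state is $z_h=-D\varphi_h$, so $\|z_h(t)\|^2\to\int|py_\gamma'(t)|^2d\mu$ in $L^1$. Finally, $py_\gamma'(0)=-1$ and $y_\gamma'(t_j-)=(1+g_jp_j)\,y_\gamma'(t_j+)$. ∎

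### The closed loop eigenvalues

We have $-\log y_\gamma(t)=\int_0^tY_{\Phi_\tau\gamma}\,d\tau$, and the proof below shows that $Y_\gamma$ is integrable for $L$. By Birkhoff's theorem the exponent

$$\lambda(\gamma)=-\lim_{t\to\infty}t^{-1}\log y_\gamma(t)$$

exists almost everywhere, and its mean is

$$\bar\alpha=\int\lambda\,dL=\int\frac{dL}{p}.$$

**Theorem 2.** *For every smooth real $\beta\not\equiv0$, the generalized eigenvectors of $\mathcal A$ span a dense subspace of $H$. As $R\to\infty$,*

$$\#\{j:|s_j|\le R\}\sim N(R),\qquad\frac1{N(R)}\sum_{|s_j|\le R}\alpha_j\to\bar\alpha .$$

*For every real $c$,*

$$\limsup_{R\to\infty}\frac1{N(R)}\sum_{|s_j|\le R}|\alpha_j-c|\le\int|\lambda-c|\,dL .\tag{14}$$

*Consequently, for each $\varepsilon>0$, the proportion of damping rates outside $[\operatorname{ess\,inf}\lambda-\varepsilon,\ \operatorname{ess\,sup}\lambda+\varepsilon]$ tends to zero. If the billiard flow is ergodic, this interval is $[\bar\alpha-\varepsilon,\bar\alpha+\varepsilon]$.*

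*Proof.* We write $\|\cdot\|_n$ for the Schatten norms. We use the Hölder and Weyl inequalities and Lidskii's trace theorem [7].

*Step 1: completeness.* Choose a real $\omega$ such that $A-i\omega$ is invertible. On the Hilbert space $D(J^{1/2})$, the operator $(A-i\omega)^{-1}Y$ is compact by Lemma 1(b), and

$$(\mathcal A-i\omega)^{-1}=\left(1-(A-i\omega)^{-1}Y\right)^{-1}(A-i\omega)^{-1}.$$

Keldysh's theorem [7, Ch. V] says that an injective self-adjoint Schatten class operator, multiplied by an invertible compact perturbation of the identity, has complete generalized eigenvectors. It applies here after multiplication by $i$.

*Step 2: counting.* Put $h=1/R$, $M=(1-h^2\mathcal A^2)^{-1}$ and $M_0=(1-h^2A^2)^{-1}$. Each is the average of two resolvents as in (5), and $\|B\|_{2n}^{2n}\le KR^d$ for $n>d$. Hence $\|M-M_0\|\to0$, and

$$\|M_0\|_n=O(R^{d/n}),\qquad\|M-M_0\|_n=o(R^{d/n})\qquad(n>d).$$

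Since $0\le M_0\le1$, the eigenvalues $\sigma_j=(1-h^2s_j^2)^{-1}$ of $M$ lie within $o(1)$ of $[0,1]$. Moreover $\sum|\sigma_j|^{d+1}\le KR^d$, and $\sum\sigma_j^n=\operatorname{tr}M_0^n+o(R^d)$ for all integers $n>d$.

The measures $R^{-d}\sum\sigma_j^{d+1}\delta_{\sigma_j}$ are therefore bounded. Their limit points live on $[0,1]$ and are determined by their moments. So they have the same limit as the corresponding measures for $M_0$, and that limit has no atoms. The condition $|s_j|\le R$ is equivalent to $\operatorname{Re}\sigma_j\ge\frac12$. This proves the counting law.

Let $Q$ be the orthogonal projector onto the span of the generalized eigenvectors with $|s_j|\le R$. Let $Q_0$ be the orthogonal projector onto the span of the $e_n$ with $|\omega_n|\le R$. The same convergence gives

$$\operatorname{tr}Q(M-\tfrac12)=\sum_{|s_j|\le R}(\sigma_j-\tfrac12)=\operatorname{tr}Q_0(M_0-\tfrac12)+o(R^d).$$

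We may replace $M$ by $M_0$ on the left. With $d_n=|\langle(Q-Q_0)e_n,e_n\rangle|\le1$, the result is

$$\sum_n\left|(1+h^2\omega_n^2)^{-1}-\tfrac12\right|d_n=o(R^d).$$

The indices with $|h\omega_n|$ within $\delta$ of $1$ number at most $(K\delta+o(1))R^d$. Therefore

$$\|Q-Q_0\|_2^2=\sum_nd_n=o(R^d).\tag{15}$$

*Step 3: large values of $Y$.* Let $R'=\max(R,\|\mathcal AQ\|)$. Formula (5) with $h=1/R'$ gives $\|Y^{1/2}Q\|\le KR'^{\,3/10}$.

In a Schur basis of $\operatorname{Ran}Q$, the matrix of $\mathcal A$ is triangular, with diagonal entries bounded by $R$. Its strictly triangular part is that of $-2QYQ$. Triangular truncation of $n\times n$ matrices has norm $O(\log n)$ by [13]. Thus $R'\le R+KR'^{\,3/5}\log R$, and so $R'\le2R$ for large $R$.

Return to $h=1/R$, and take $n=d+1$. We have just shown that $\|(1-h\mathcal A)^nQ\|\le3^n$. For $k>0$ let $Y_k=Y1_{\{Y>k\}}$. Then

$$3^{-n}\|Y_k^{1/2}Q\|_2\le\|Y_k^{1/2}B^{2n}\|_2+\left\|Y^{1/2}\left((1-h\mathcal A)^{-n}-B^{2n}\right)\right\|_2 .$$

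Since $Y_k\le Y^2/k$, Lemma 1(b) and (1) bound the square of the first term by

$$k^{-1}\sum_m\|Ce_m\|^2(1+h^2\omega_m^2)^{-n}\le KR^d/k .$$

For the second term, use (5) and replace the factors $(1+Z)^{-1}$ by $1$ one at a time. Each error contains the factor $Y^{1/2}B$, a factor of norm $O(h^{2/5})$, and $2n-1$ further factors $B$. By Hölder's inequality its Hilbert–Schmidt norm is $O(h^{1/10}R^{d/2})$. We conclude that

$$\limsup_{R\to\infty}R^{-d}\|Y_k^{1/2}Q\|_2^2\le K/k .\tag{16}$$

*Step 4: the mean.* Let $\mathcal M$ be a bounded operator. Suppose $\langle\mathcal Mv_h,v_h\rangle\to l$ for every sequence of frequency $1/h$ and measure $L$. We claim that the averages of $\langle\mathcal Me_n,e_n\rangle$ over $0<\omega_n\le R$ also tend to $l$.

The local Weyl law [6], [18] says that the averages of $\langle\operatorname{Op}(a)e_n,e_n\rangle$ tend to $\int a\,dL$. It is an interior statement and holds for either boundary condition. Cut $(0,\infty)$ into intervals $(R_i,R_{i+1}]$ with $R_{i+1}/R_i\to1$. If this convergence is slow enough, the intervals contain $N_i\to\infty$ frequencies and the local Weyl law holds along them.

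Form $v=N_i^{-1/2}\sum\pm e_n$ over one interval, with independent random signs. The mean of $\langle\mathcal Mv,v\rangle$ is the average of $\langle\mathcal Me_n,e_n\rangle$ over the interval, and its variance is at most $2\|\mathcal M\|^2/N_i$. We can thus choose signs that reproduce these averages up to $o(1)$, both for $\mathcal M$ and for a countable dense family of symbols. The resulting sequence has measure $L$. So the interval averages for $\mathcal M$ tend to $l$, and summing over the intervals proves the claim.

Apply the claim and Theorem 1(i) to $\min(Y,k)$. Complex conjugation covers the negative frequencies. By (15),

$$N(R)^{-1}\operatorname{tr}\left(Q\min(Y,k)\right)\to\int\min(Y_\gamma,k)\,dL .$$

On the other hand,

$$\sum_{|s_j|\le R}\alpha_j=-\operatorname{Re}\operatorname{tr}(Q\mathcal AQ)=\|Y^{1/2}Q\|_2^2 .$$

Let $k\to\infty$ and use (16). This shows that $\bar\alpha$ is finite and is the limit of the mean damping rate.

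*Step 5: concentration.* Fix $t>0$ and $b\in C_c^\infty(\Sigma)$. Let $Q_+$ project onto the $e_n$ with $0<\omega_n\le R$. The claim in Step 4 and Theorem 1(ii) give

$$\frac{\|(S(t)-U(t)\operatorname{Op}(b))Q_+\|_2^2}{\operatorname{tr}Q_+}\to\int|y_\gamma(t)-b|^2\,dL .$$

Since $[A,\operatorname{Op}(b)]$ is bounded, Weyl's law gives $\|[Q_+,\operatorname{Op}(b)]\|_2^2=o(R^d)$. Computing moments by the local Weyl law, we find that the singular values of $Q_+\operatorname{Op}(b)Q_+$ on $\operatorname{Ran}Q_+$ are asymptotically distributed as $|b|$ under $L$.

The $\ell^2$ distance between the singular values of two operators is at most their Hilbert–Schmidt distance. Let $b\to y_\gamma(t)$ in $L^2(L)$, add the conjugate frequencies, and use (15). It follows that the singular values $r_j$ of $S(t)$ on $\operatorname{Ran}Q$ are asymptotically distributed as $y_\gamma(t)$.

The eigenvalues of this matrix are $e^{ts_j}$. Weyl's inequality gives

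$$\sum_{|s_j|\le R}t\,(c-\alpha_j)_+\le\sum_j\log_+(e^{ct}r_j)=N(R)\int\left(ct+\log y_\gamma(t)\right)_+dL+o(R^d).$$

Divide by $tN(R)$, let $R\to\infty$, and then let $t\to\infty$. The upper limit of the mean of $(c-\alpha_j)_+$ is at most $\int(c-\lambda)_+\,dL$. Because the means agree, the same holds for $(\alpha_j-c)_+$ and $(\lambda-c)_+$. These two inequalities give (14) and the remaining assertions. ∎

**Example.** Let $\Omega$ be the unit ball and let $\beta>0$ be constant. Along a ray the angle $\theta$ and the chord length $\ell=2\cos\theta$ are constant. The transfer matrix of $y''=m_\gamma y$ over one chord has determinant $1$ and trace $2+g\ell$. Hence

$$\lambda=\frac{\operatorname{arsinh}(\beta\cos\theta)}{\cos\theta}.$$

Asymptotically, almost all damping rates lie between $\operatorname{arsinh}\beta$ and $\beta$.

## 3. Neumann Boundary Control of the Multidimensional Wave Equation via LQR

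Keep $\Omega$ and $\beta$, and change the model and the criterion to

$$w_{tt}=\Delta w,\qquad\partial_\nu w|_\Gamma=\beta u,\qquad\int_0^\infty\|\nabla w\|_{L^2}^2+\|w_t\|_{L^2}^2+\|u\|_{L^2(\Gamma)}^2\,dt .$$

The state is now $z=(w,w_t)\in H=(H^1/\mathbb C)\times L^2$. We represent first components by functions of mean zero. The operator $A$ carries the Neumann condition, and $Cv=\beta v_2|_\Gamma$. Solutions are again defined by (2).

The bounds (1) and unique continuation hold as before, and therefore so does Lemma 1. The estimate (10) is no longer available, because waves traveling almost tangentially can have large traces. We will need it only after a cutoff that removes such waves.

**Theorem 3.** *Theorems 1 and 2 hold for Neumann activation, with (6) replaced by*

$$g_j=\frac{2\beta(x_j)^2}{\cos\theta_j}.\tag{17}$$

The finite cost hypothesis in Theorem 1(iii) holds, for instance, if the feedback $u=-\beta w_t$ is exponentially stabilizing.

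*Proof.* Only Lemma 2 has to be proved again. Keep $a,f,\chi,\Pi$ and $\tau$ from its proof. Near $\Gamma$ use normal coordinates, with $\rho$ the distance to $\Gamma$ and $\eta\in T^*\Gamma$ the tangential frequency. At a reflection, $|\eta|=\sin\theta$.

For $-\tau\le t\le T$ the rays from $\operatorname{supp}a$ fill a compact set that meets $\Gamma$ transversally. So there are $\delta>0$ and a cutoff $\vartheta(\rho)$, equal to $1$ near $0$, such that $|\eta|^2<1-\delta$ on these rays over $\operatorname{supp}\vartheta$. Choose a real $b\in C_c^\infty(-1,1)$ equal to $1$ near $[0,1-\delta]$. For any $c\in C_c^\infty(-1,1)$ write $c_h=c(-h^2\Delta_\Gamma)$, and put

$$\widetilde Cv=\beta\,b_h(v_2|_\Gamma).$$

We first prove (10) and (11) for $\widetilde C$.

*The bound (10).* For $v\in\operatorname{Ran}\Pi$, let $w=\vartheta c_h(U(t)v)_1$. It satisfies the Neumann condition. Its source $r=-[\Delta,\vartheta c_h](U(t)v)_1$ is bounded in $L^2(\Omega)$ by $K\|v\|$.

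Choose a real Schwartz function $k$ with compactly supported Fourier transform and with $k\ge1$ on $[0,1]$. Identity (9), with weight $k^2$ and $X\cdot\nu=1$, gives

$$\int k^2\left(\|w_t\|_\Gamma^2-\|\nabla_\Gamma w\|_\Gamma^2\right)dt\le K\|v\|^2 .$$

The time frequencies of $kw$ have modulus $(1+o(1))/h$, while $c$ is supported away from $1$. So there is a constant $\sigma<1$ such that, for small $h$,

$$\int k^2\|\nabla_\Gamma w\|_\Gamma^2\,dt\le\sigma\int\|(kw)_t\|_\Gamma^2\,dt=\sigma\int k^2\|w_t\|_\Gamma^2-kk''\|w\|_\Gamma^2\,dt .$$

Since $\|w\|_\Gamma\le K\|v\|$, we obtain

$$\int_0^1\|c_h(U(t)\Pi v)_2\|_\Gamma^2\,dt\le K\|v\|^2 .\tag{18}$$

With $c=b$ this is (10) for $\widetilde C$.

*The limit (11).* Now take $c(x)=b(x)/\sqrt{1-x}$, $X\cdot\nu=\beta^2$ and $k\in C_c^\infty(-\tau,T)$. Applying (18) to $(1+ih^{-1}A^{-1})v=O(\varepsilon)$ shows that $w_t+ih^{-1}w\to0$ in $L^2_{\rm loc}(\mathbb R\times\Gamma)$. By the symbol calculus on $\Gamma$, the left side of (9) is therefore

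$$\int k\,\langle\beta^2(1+h^2\Delta_\Gamma)w_t,w_t\rangle_\Gamma\,dt+o(1)=\int k\,\|\widetilde CU(t)v\|^2\,dt+o(1).$$

Polarize in $\zeta$ and $\chi$. The operators on the right side of (9) are uniformly bounded and local in $\rho$. As in the Dirichlet case, only the interior joint measure contributes to the limit.

Let $\phi=\vartheta(\rho)c(|\eta|^2)$, and let $\dot\phi$ be its derivative along the flow. To leading order the source $r$ is $2\dot\phi\,(U(t)v)_2$. A ray thus contributes

$$\int\left(\phi^2\,\nabla_t(kX)+2k\phi\dot\phi\,X\right)\cdot\dot x\,dt=\int\nabla_t(k\phi^2X)\cdot\dot x\,dt=\sum_jk(t_j)\,\beta(x_j)^2\,\frac{2\cos\theta_j}{\cos^2\theta_j}.$$

This is (11) for $\widetilde C$, with the masses (17).

*The test functions.* Put $\Theta=1-\vartheta(1-b_h^2)$ and $\psi_h=f\,\Theta U(t)\chi$. The operator $\Theta$ preserves $D(A)$. Both $\Theta$ and $[A,\Theta]$ are uniformly bounded and local in $\rho$, and the symbol of $\Theta$ equals $1$ near our rays.

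For $t=0$ and for almost every $t$, the wave $U(t)\chi$ concentrates no energy on $\Gamma$. At those times $(\Theta-1)U(t)\chi\to0$ and $[A,\Theta]U(t)\chi\to0$. So $\psi_h(0)$ and $D\psi_h$ have the required form. Also $C\psi_h=f\beta b_h^2(U(t)\chi)_2$ is bounded in $L^2$ by (18). It tends to zero in $L^2(0,\tau/2)$ by (11), used with $b^2$ in place of $b$.

Step 2 of Lemma 2 is unchanged, and it replaces $\varphi_h$ by $\Pi\varphi_h$. The trace of $(\Pi\varphi_h)_2$ is $O(h^{-3/5})$, while $[\beta^2,b_h]=O(h)$. Together with (18), this gives

$$\int\langle C\Pi\varphi_h,C\psi_h\rangle\,dt=\int f\,\langle\widetilde C\Pi\varphi_h,\widetilde CU(t)\chi\rangle\,dt+o(1).$$

Step 3 of Lemma 2, with $\widetilde C$ in place of $C$, finishes the proof. ∎

**Example.** In the unit ball with constant $\beta>0$ we now get $\lambda=(\operatorname{arsinh}\beta)/\cos\theta$. This equals the Dirichlet exponent on the diameters and exceeds it on every other ray.

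We now compare the two activations in general. Superscripts $D$ and $N$ distinguish them.

**Theorem 4.** *Use the same $\Omega$ and the same $\beta\not\equiv0$ for both activations, each with its own criterion as above.*

(i) *On every regular ray $p^N\le p^D$. The inequality is strict unless all reflections in $\{\beta\ne0\}$ are normal. Moreover,*
$$\bar\alpha^N>\bar\alpha^D .$$

(ii) *Suppose the billiard flow is ergodic, and replace $\beta$ by $\epsilon\beta$. As $\epsilon\downarrow0$,*
$$\bar\alpha^N\sim\epsilon\left(\frac1{|\Omega|}\int_\Gamma\beta^2\right)^{1/2},\qquad\frac{\bar\alpha^N}{\bar\alpha^D}\to\sqrt d .$$

(iii) *Suppose $\Omega\subset\mathbb R^d$ is Euclidean and $\beta$ is constant. As $\beta\to\infty$,*
$$\bar\alpha^N-\bar\alpha^D\to\frac{|\Gamma|}{|S^{d-1}|\,|\Omega|}\int_{\eta\in\mathbb R^{d-1},\,|\eta|<1}\log\frac1{1-|\eta|^2}\,d\eta .$$
*For $d=3$ this limit is $|\Gamma|/(4|\Omega|)$.*

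*Proof.* (i) The functions $y^N_\gamma$ and $y^D_\gamma$ are positive and bounded, and their derivatives tend to zero. Integrating the derivative of their Wronskian gives

$$Y_\gamma^N-Y_\gamma^D=\sum_j2\beta(x_j)^2\,\frac{\sin^2\theta_j}{\cos\theta_j}\;y^N_\gamma(t_j)\,y^D_\gamma(t_j).$$

Since $d\ge2$, the rays with an oblique reflection in $\{\beta\ne0\}$ have positive measure. Integration over $\Sigma$ gives the strict inequality of the means.

(ii) Let $c_0=1/(|S^{d-1}||\Omega|)$. By Santaló's formula, the mean number of reflections per unit time in $dx\,d\eta$ is $c_0\,dx\,d\eta$. For the unscaled $\beta$, the mean mass of $m_\gamma$ per unit time is therefore

$$\bar m^N=\frac1{|\Omega|}\int_\Gamma\beta^2,\qquad\bar m^D=\frac{\bar m^N}d .$$

We show that $\bar\alpha/\epsilon\to\sqrt{\bar m}$ for either activation. Completing the square gives $Y_\gamma\le E_\gamma(f)$ for $f(t)=e^{-\epsilon\sqrt{\bar m}\,t}$. Averaging over $\gamma$ yields $\bar\alpha\le\epsilon\sqrt{\bar m}$.

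For the lower bound use the time $\tau=\epsilon t$. By the ergodic theorem, for almost every $\gamma$ the coefficient of the rescaled equation tends vaguely to $\bar m\,d\tau$. So every limit of the rescaled convex functions $y_\gamma$ is at most $e^{-\sqrt{\bar m}\,\tau}$. Convexity gives $\liminf Y_\gamma/\epsilon\ge(1-e^{-\sqrt{\bar m}\,\tau})/\tau$ for each $\tau>0$. Let $\tau\to0$ and apply Fatou's lemma.

(iii) At a reflection with mass $g$, let $\ell$ and $\ell_+$ be the lengths of the incoming and outgoing chords. Let $Y_+\in[0,1/\ell_+]$ be the value of $Y_\gamma$ just after the reflection. At distance $s$ before it, $p=s+1/(g+Y_+)$. Integrating $1/p$ along the incoming chord gives

$$\bar\alpha=c_0\int_\Gamma\int_{|\eta|<1}\log(1+\ell g+\ell Y_+)\,d\eta\,dx .$$

Both chord lengths lie between $K^{-1}\cos\theta$ and $K$, by the interior ball condition and boundedness of $\Omega$. Dominated convergence gives $\bar\alpha=c_0\iint\log(\ell g)\,d\eta\,dx+o(1)$ as $\beta\to\infty$. Subtract the two formulas and use $g^N/g^D=1/(1-|\eta|^2)$. ∎

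## 4. Conclusion

With the energy as state weight, completing the square reduces the high frequency boundary regulator to the scalar equation $y''=m_\gamma y$ along each regular billiard ray. The continued fraction (7) gives the Riccati operator to leading order on those rays. The average of its reciprocal is the limiting mean damping rate of the closed loop eigenvalues.

The two activations differ only in the weight of a reflection, which is $\cos\theta$ for Dirichlet and $1/\cos\theta$ for Neumann. When each is measured in its own energy space, Neumann activation therefore damps more on average in every smooth geometry of dimension at least two. The spectral results concern the mean and almost all eigenvalues. They do not determine the least damped eigenvalue, and they do not cover weights that decay with frequency.

## References

[1] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992).

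[2] J. Chazarain, Construction de la paramétrix du problème mixte hyperbolique pour l'équation des ondes, C. R. Acad. Sci. Paris 276 (1973).

[3] B. Dehman and G. Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, SIAM J. Control Optim. 48 (2009).

[4] F. Flandoli, I. Lasiecka and R. Triggiani, Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler–Bernoulli boundary control problems, Ann. Mat. Pura Appl. 153 (1988).

[5] J. Galkowski, The quantum Sabine law for resonances in transmission problems, arXiv:1511.05091.

[6] P. Gérard and E. Leichtnam, Ergodic properties of eigenfunctions for the Dirichlet problem, Duke Math. J. 71 (1993).

[7] I. Gohberg and M. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.

[8] M. Gugat, E. Trélat and E. Zuazua, Optimal Neumann control for the 1D wave equation: finite horizon, infinite horizon, boundary tracking terms and the turnpike property, arXiv:1505.05017.

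[9] Z.-J. Han and E. Zuazua, Slow decay and turnpike for infinite-horizon hyperbolic LQ problems, arXiv:2108.10240.

[10] A. Hassell and S. Zelditch, Quantum ergodicity of boundary values of eigenfunctions, Comm. Math. Phys. 248 (2004).

[11] A. Hastir, B. Jacob and H. Zwart, Linear-quadratic optimal control for boundary controlled networks of waves, arXiv:2402.13706.

[12] A. J. Krener, Boundary control of the wave equation via linear quadratic regulation, arXiv:2101.09610.

[13] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970).

[14] I. Lasiecka and R. Triggiani, Riccati equations for hyperbolic partial differential equations with $L_2(0,T;L_2(\Gamma))$-Dirichlet boundary terms, SIAM J. Control Optim. 24 (1986).

[15] A. S. Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils*, AMS, 1988.

[16] Yu. Safarov and D. Vassiliev, *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators*, AMS, 1997.

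[17] J. Sjöstrand, Asymptotic distribution of eigenfrequencies for damped wave equations, Publ. Res. Inst. Math. Sci. 36 (2000).

[18] S. Zelditch and M. Zworski, Ergodicity of eigenfunctions for ergodic billiards, Comm. Math. Phys. 175 (1996).
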